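\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Hardness Assumption}

\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\Flin}{\mathcal F_{d,\mathrm{lin}}}
\newcommand{\ete}{\mathsf{e2e}\text{-}T}
\newcommand{\CoT}{\mathsf{CoT}\text{-}T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\VC}{\mathrm{VCdim}}
\newcommand{\Win}{W_{\mathrm{in}}}
\newcommand{\Wout}{W_{\mathrm{out}}}
\newcommand{\wt}{\mathrm{wt}}

\title{Learning to Think from Almost One Thinker:\\
How Pure Must Chain-of-Thought Supervision Be?}
\author{Claude}
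\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Autoregressive linear thresholds are efficiently learnable from the chains of thought (CoTs) of one thinker, but cryptographically hard to learn from a uniform mixture of several correct thinkers (Joshi, Magen, Srebro, Tsilivis and Vardi, 2026). A perfect filter turns the second situation into the first. We ask what an \emph{imperfect} filter achieves. In our model, one thinker writes each trace with probability $1-\eta$, independently of the input. The remaining traces come from other thinkers in the same class, all of which reach the correct answer.

Under the lattice assumption used for uniform mixtures, we show that even \emph{weak} learning remains hard for \emph{every constant} $\eta>0$, and for $\eta$ as small as $d^{-1/(\log\log d)^{11}}$ in dimension $d$. The proof builds a pseudorandom distribution of traces and realizes it as a mixture of correct thinkers with one dominant member. We complement this with two algorithms. Contamination $\eta=O(1/d)$ is harmless at every target accuracy. Moreover, a filter with only an inverse-polynomial advantage suffices, provided that it errs equally on all unwanted sources and the learner \emph{keeps the rejected traces}. A dataset that is $99.99\%$ pure can therefore be intractable on its own, and become tractable when the discarded data is handed back.
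\end{abstract}

\section{Introduction}

Reasoning traces can turn an intractable learning problem into a tractable one. When all intermediate tokens are shown, the learner only has to fit one step at a time. This takes polynomial time even for some generators whose final answers are cryptographically hard to learn \cite{Mal24,JVB25}. The guarantee requires all traces to come from one generator, and Joshi, Magen, Srebro, Tsilivis and Vardi \cite{JMS26} showed that the requirement matters: a uniform mixture of a growing number of correct generators can be hard to learn from. They also observed that an oracle which isolates the traces of one generator restores efficient learning. This gives a computational reason to filter CoT data.

Their oracle makes no mistakes, whereas a style classifier or a model-based judge does. Its output consists mostly of traces from the intended source, with a small residue from other sources. There are good reasons to expect this residue to be harmless. It contains no wrong answers, each of its traces is a valid computation, and on \emph{every} input the intended trace is by far the most likely one. The known lower bound for mixtures does not address this situation, since no source in it has more than a vanishing share of the data. We ask:
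\begin{center}
\emph{How pure must a set of correct traces be before it can be learned from efficiently?}
\end{center}

\paragraph{In this work.}
We study mixtures in which one source has weight $1-\eta$. Our main result is that no constant level of purity below $100\%$ is enough. Weakly learning autoregressive linear thresholds stays hard for every constant $\eta>0$, and for contamination rates that are almost inverse-polynomial (Theorem~\ref{thm:hard}). Two short algorithmic arguments mark the limits of this hardness. It disappears at $\eta=O(1/d)$ (Theorem~\ref{thm:pure}). It also disappears, even for very inaccurate filters, if the filter treats all unwanted sources alike and the learner sees what it rejected (Theorem~\ref{thm:rejects}).

\subsection{Background: learning with autoregressive CoT}

We use the framework of \cite{JVB25,JMS26}. A \emph{generator}, or thinker, is a map $f:\{0,1\}^*\to\{0,1\}$. On input $x\in\{0,1\}^d$ it writes the tokens $z_i=f(x,z_1,\dots,z_{i-1})$ for $i=1,\dots,T$. Its trace is $f^{\CoT}(x)=(z_1,\dots,z_T)$, and its end-to-end (E2E) answer is $f^{\ete}(x)=z_T$. A base class $\cF$ gives the concept class $\cF^{\ete}=\{f^{\ete}:f\in\cF\}$.

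\paragraph{Tractable consistency.}
A family $(\cF_d)_d$ has a \emph{tractable consistency oracle} if, given prefix--next-token pairs labeled by a single member of $\cF_d$, one can find in polynomial time a member that fits all of them.

\paragraph{Autoregressive linear thresholds.}
The class $\Flin$ consists of the generators
\[
f_w(u)=\mathbf 1\Big\{\textstyle\sum_{i=1}^{\min\{d,|u|\}}w[-i]\,u[-i]\ge0\Big\},\qquad w\in\mathbb R^d,
\]
where $[-i]$ is the $i$th coordinate from the end. Linear programming implements its consistency oracle, and $\Flin^{\ete}$ is learnable in polynomial time from the traces of a single generator \cite{JVB25}.

\section{Learning from almost one thinker: definitions and results}

An instance consists of a distribution $\cD$ on $\{0,1\}^d$ and generators $f_1,\dots,f_\kappa\in\cF$ that are all correct for the target $h_*=f_1^{\ete}$:
\begin{equation}\label{eq:agree}
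f_1^{\ete}(x)=\dots=f_\kappa^{\ete}(x)=h_*(x)\qquad\text{for every $x$ in the support of $\cD$.}
\end{equation}
The learner may output any efficiently computable predictor $\widehat h$. Its error is $\Pr_{x\sim\cD}[\widehat h(x)\ne h_*(x)]$.

\subsection{Hardness of learning from nearly pure supervision}

\begin{definition}[Contaminated mixture]\label{def:mix}
The adversary chooses an instance satisfying \eqref{eq:agree} and a distribution $\mu$ on $[\kappa]$ with $\mu(1)\ge1-\eta$. The learner receives i.i.d.\ pairs $(x,f_j^{\CoT}(x))$, where $x\sim\cD$ and $j\sim\mu$ are independent and $j$ is not revealed. We call this an \textbf{$\eta$-contaminated mixture}.
\end{definition}

The case $\eta=0$ is homogeneous supervision. The uniform mixture of \cite{JMS26} has $\eta=1-1/\kappa$. The adversary here is weak: it cannot select the inputs to be contaminated, change an answer, or write a trace other than through a correct member of $\cF$. Nevertheless, it can prevent efficient learning.

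\begin{tcolorbox}[colback=white]
\begin{theorem}\label{thm:hard}
Assume the subexponential-time quantum hardness of $\mathsf{GapSVP}$ or $\mathsf{SIVP}$ (Assumption~\ref{ass}). Let $\eta=\eta(d)$ be a rational sequence, computable in $\poly(d)$ time, with
\[
d^{-1/(\log\log d)^{11}}\le\eta\le 1/2
\]
for all large $d$. Then no $\poly(d)$-time algorithm weakly learns $\Flin^{\ete}$ from an \textbf{$\eta$-contaminated mixture} of $\kappa$ generators, even when
\[
T,\kappa\le(\eta^{-1}\log d)^{O((\log\log d)^{10})}=d^{o(1)}.
\]
This remains true if all generators have integer weights with $\|w\|_1\le d$, and all of them write the same trace outside a set of inputs of probability at most $d^{-1/(\log\log d)^5}$.
\end{theorem}
\end{tcolorbox}

The range of $\eta$ includes every constant in $(0,1/2]$ and every rate $2^{-(\log d)^{c}}$ with $0<c<1$. Compared with \cite[Theorem 2]{JMS26}, the share of the largest source rises from $o(1)$ to $1-o(1)$ under the same lattice assumption. The price is that $T$ and $\kappa$ are larger: for constant $\eta$ they are $2^{\poly(\log\log d)}$, rather than nearly logarithmic in $d$.

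\subsection{An algorithm for inverse-linear contamination}

Some positive amount of contamination is tolerable, and the amount does not depend on the target error.

\begin{tcolorbox}[colback=white]
\begin{theorem}\label{thm:pure}
Let $(\cF_d)_d$ have a tractable consistency oracle and $1\le\VC(\cF_d)\le\poly(d,T)$, and let $C>0$ be a constant. If $\eta\le\min\{1/2,\,C/\VC(\cF_d)\}$, then $\cF_d^{\ete}$ is learnable from an $\eta$-contaminated mixture in time $\poly(d,T,\eps^{-1},\log\delta^{-1})$, for any $\kappa$. In particular, $\eta=O(1/d)$ suffices for $\Flin$.
\end{theorem}
\end{tcolorbox}

\subsection{An algorithm that keeps the rejected traces}

Definition~\ref{def:mix} describes someone who receives a curated dataset. The curator knows more, having also seen the traces that were thrown away.

\begin{definition}[Noisy filter]\label{def:filter}
Pairs $(x,f_j^{\CoT}(x))$ are drawn as in Definition~\ref{def:mix}, with an arbitrary $\mu$. Each comes with a verdict $V\in\{0,1\}$. Given $(x,j)$, we have $V=1$ (accept) with probability $\theta_1$ if $j=1$, and with probability $\theta_0<\theta_1$ otherwise. The \textbf{advantage} of the filter is $\mu(1)(\theta_1-\theta_0)$.
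\end{definition}

\begin{tcolorbox}[colback=white]
\begin{theorem}\label{thm:rejects}
Suppose the learner sees both accepted and rejected traces, with their verdicts, and knows a lower bound $\gamma>0$ on the advantage. Then $\Flin^{\ete}$ is learnable in time $\poly(d,T,\gamma^{-1},\eps^{-1},\log\delta^{-1})$, for any $\kappa$ and without knowledge of $\mu,\theta_0,\theta_1$.
\end{theorem}
\end{tcolorbox}

Together with Theorem~\ref{thm:hard}, this separates the two ways of using one and the same filter.

\begin{corollary}\label{cor}
Fix a rational constant $\eta\in(0,1/4]$, and let $\mu(1)=1/2$, $\theta_1=1$ and $\theta_0=\eta/(1-\eta)$. Under Assumption~\ref{ass}, the class $\Flin^{\ete}$ is not weakly learnable in $\poly(d,T)$ time from the accepted traces alone. It is learnable in polynomial time once the rejected traces are supplied as well, although none of them comes from source $1$.
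\end{corollary}

\begin{proof}
The accepted pairs form a mixture in which source $1$ has weight $1/(1+\theta_0)=1-\eta$ and the other sources keep their relative weights. Every hard instance of Theorem~\ref{thm:hard} arises in this way. The advantage is $(1-\theta_0)/2\ge1/3$, so Theorem~\ref{thm:rejects} applies.
\end{proof}

\section{Discussion}

Precision and recall do not determine whether a filter makes learning tractable. On the instances of Theorem~\ref{thm:hard}, the filter that accepts everything has perfect recall and precision $1-\eta$, yet it is useless. A filter covered by Theorem~\ref{thm:rejects} may be barely better than a coin, yet it suffices, because comparing its two outputs lets the learner cancel the unwanted sources. Our lower bound is a worst-case statement and does not predict how a particular model behaves on a particular dataset. It does show that the guarantees for homogeneous CoT supervision cannot be extended to nearly homogeneous supervision without further assumptions.

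\paragraph{Future Directions.}
\begin{itemize}
\item We do not locate the threshold exactly. Is learning hard at $\eta=d^{-c}$ for some fixed $c>0$, or even for every $c<1$?
\item Our lower bound uses many minority sources. Is there one with a dominant source and only one other? The conjecture of \cite{JMS26} on two equally weighted sources is also outside the reach of our construction.
\item Suppose each input comes with several independent traces. For constant $\eta<1/2$, a majority vote over $O(\log d)$ traces recovers the dominant trace except with inverse-polynomial probability. Do two traces per input suffice for efficient learning?
\end{itemize}

\paragraph{Outline.}
Section~\ref{sec:overview} explains the ideas, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} fixes conventions. Appendix~\ref{app:std} states the results that we cite, Appendix~\ref{app:hard} proves Theorem~\ref{thm:hard}, and Appendix~\ref{app:alg} proves Theorems~\ref{thm:pure} and~\ref{thm:rejects}.

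\section{Technical overview}\label{sec:overview}

The reductions of \cite{JMS26} sample a trace from the input and its E2E label. This cannot work with a dominant source: repeating the sampler and taking a majority would give pure traces, from which learning is easy. Our reduction therefore goes in the other direction. It samples the \emph{trace first}, and then an input to go with it. The task is to make the posterior law of the trace a mixture of correct generators, one of which has weight $1-\eta$.

\subsection{One secret and two moduli}

An input consists of $L$ blocks $x_1,\dots,x_L\in\Z^N$. Block $i$ has a hidden value $v_i=\langle x_i,s\rangle$, where $s$ is a binary secret. Using a public key for learning with errors (LWE), we can sample a block whose hidden value is close to a multiple of a modulus $q$. Call this law $P_1$. The multiple is almost always one of a few \emph{inner} multiples near zero, which a low-degree polynomial recognizes. Occasionally it is an \emph{outer} multiple, which the polynomial misses.

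A second key has the same secret and a slightly larger modulus, modulo which the multiples of $q$ are distinct. With it we sample from a law $P_0$ that avoids the inner multiples but covers the outer ones. Now draw a block from $P_\xi$, where $\xi$ is a bit that is rarely $1$. An inner block certifies that $\xi=1$. An outer block leaves only a small posterior probability $\pi(v)$ that $\xi=1$. Any other block certifies that $\xi=0$. The use of slightly different periods follows the lower bounds for Massart halfspaces \cite{DK22,DKMR22}.

\subsection{From a rare ambiguity to a hard answer}

In a positive example, block $i$ is drawn from $P_{\xi_i}$, and the trace points to the first $i$ with $\xi_i=1$. In a negative example, all blocks stay far from the multiples of $q$, and the trace points nowhere. All three block laws are pseudorandom, so the answer cannot be predicted efficiently. The dominant generator simply points to the first inner block. The sampled trace differs from this only when it points to an earlier outer block.

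\subsection{From noise to correct thinkers}

It remains to attribute these deviations to other generators. One could let a random generator also stop at step $i$ when $v_i=a$, including this exception with probability $\pi(a)$. The traces then have the right law, but almost every generator has some exception, so there is no dominant source. One could instead confine the exceptions to an $\eta$ fraction of the generators and multiply their probabilities by $1/\eta$. This gives the wrong law on inputs with two outer blocks, and such inputs are too frequent to ignore.

We compute the stopping probability that the minority must have. If $S$ is the posterior probability of passing all earlier blocks, it is
\[
\frac{\pi(v_i)\,S}{S-(1-\eta)}=\pi(v_i)\sum_{\lambda\ge0}(1-\eta)^\lambda S^{-\lambda}.
\]
The key observation is that the right side is a \emph{nonnegative} combination of conjunctions of events $v_j=a_j$. For large $L$, the coefficients of the relevant conjunctions sum to at most one, so a generator can draw at most one conjunction per step. A conjunction is a single quadratic condition, so it adds only two to the degree of the test. Carath\'eodory's theorem then reduces the number of generators.

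\subsection{Ideas behind the algorithms}

When $\eta=O(1/\VC(\cF))$, a batch large enough for weak learning is entirely pure with inverse-polynomial probability. The final answers are always correct, so they can be used both to select a good batch and to boost. For Theorem~\ref{thm:rejects}, weighting each trace by $V-\theta_0$ cancels all sources but the first in expectation. This gives statistical query access to pure traces.

\section{Related Work}\label{sec:related}

\paragraph{Learning with CoT.}
The computational benefit of homogeneous traces was established in \cite{Mal24,JVB25}. The closest work is \cite{JMS26}, from which we take the multiple-thinker setting, the filtering oracle and the hardness assumption. Their other lower bound uses only two sources, but the choice of source depends on the input. Simulations of circuits by one autoregressive threshold on zero-padded inputs appear in \cite{JVB25,JMS26,MJV26}, and Lemma~\ref{lem:embed} is a simple variant. Rohatgi et al.\ \cite{RBH25} prove hardness for misspecified autoregressive linear models, where the goal is to approximate the distribution of whole sequences.

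\paragraph{Halfspaces with noise.}
Weakly learning a halfspace is hard under a small amount of adversarial label noise \cite{Dan16,Tie23}. There, labels are wrong and the noise may be concentrated on chosen inputs. If each label is instead flipped with probability at most $\eta$ (Massart noise), error $\eta+\eps$ is achievable in polynomial time \cite{DGT19}, and error $\Omega(\eta)$ is unavoidable for efficient learners \cite{DK22,DKMR22}. Our block distributions are a discrete two-modulus version of the constructions in the last two papers, which also decode with a polynomial near the origin and let the supports overlap in the tails. Theorem~\ref{thm:hard} differs in three ways. It rules out every constant error below $1/2$, the answers to be predicted are noiseless, and the deviations come from correct generators that are drawn independently of the input.

\paragraph{Noise-tolerant algorithms.}
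Our algorithms apply established techniques. Theorem~\ref{thm:pure} combines the clean-subsample idea of Kearns and Li \cite{KL93} with boosting \cite{Sch90}, which \cite{JMS26} also use. The cancellation in Theorem~\ref{thm:rejects} is the usual one for class-conditional noise and mutually contaminated samples \cite{Kea98,BM98,SBH13}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Logarithms are base two, and the distance between distributions is total variation distance. The VC dimension of a base class is taken over inputs followed by at most $T-1$ tokens. We assume that generators can be evaluated in polynomial time.

\paragraph{Learning.}
A learner is given $d,T,\kappa$ and, in Definition~\ref{def:mix}, $\eta$. It \emph{learns} if, on every instance and for all $\eps,\delta\in(0,1)$, it achieves error at most $\eps$ with probability at least $1-\delta$. It \emph{weakly learns} if it does so for some constants $\eps<1/2$ and $\delta<1$. Its running time includes the time to evaluate its predictor. Whenever we run an algorithm on data that may violate its promise, we cut it and its predictor off at their time bounds and use a default output.

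\paragraph{Cryptographic assumption.}
For an $n$-dimensional lattice, $\mathsf{GapSVP}_\alpha$ asks to approximate the length of a shortest nonzero vector within a factor $\alpha$. The problem $\mathsf{SIVP}_\alpha$ asks for $n$ independent lattice vectors whose maximum length is within a factor $\alpha$ of optimal. We use Assumption 1 of \cite{JMS26}.

\begin{assumption}\label{ass}
There is no polynomial $\alpha(n)$ for which both $\mathsf{GapSVP}_\alpha$ and $\mathsf{SIVP}_\alpha$ can be solved in quantum time $2^{o(n)}$.
\end{assumption}

\appendix

\section{Standard Technical Lemmas}\label{app:std}

\begin{lemma}[LWE {\cite[Theorem 1.1 and Section 4]{Reg09}}]\label{lem:lwe}
Let $p$ be a prime with $n^2\le p\le\poly(n)$. Let $\chi$ be a centered Gaussian of standard deviation $n/\sqrt{2\pi}$, rounded to the nearest integer. Let $U\in\Z_p^{\poly(n)\times n}$ and $c\in\Z_p^n$ be uniform, and let $e$ have i.i.d.\ entries from $\chi$. Under Assumption~\ref{ass}, no $2^{o(n)}$-time algorithm distinguishes $(U,Uc+e)$ from uniform with advantage $1/\poly(n)$ for all large $n$.
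\end{lemma}

Regev states this for polynomial time. His reductions preserve $n$ and make polynomially many oracle calls, which gives the form above; see also the last appendix of \cite{JMS26}.

\begin{lemma}[Leftover hash lemma \cite{DORS08}]\label{lem:lhl}
Let $G$ be a finite abelian group, let $\omega$ be uniform in $\{0,1\}^m$, and let $F$ be a fixed function on $\{0,1\}^m$ taking at most $K$ values. In expectation over uniform $a_1,\dots,a_m\in G$, the distance between $(\sum_i\omega_ia_i,F(\omega))$ and $(u,F(\omega))$, with $u$ uniform in $G$ and independent of $\omega$, is at most $\sqrt{K|G|/2^m}$.
\end{lemma}

\begin{lemma}[Homogeneous traces {\cite{JVB25}}; see {\cite[Section 6.2]{JMS26}}]\label{lem:gen}
Given $M=O(\VC(\cF)\log(2T))$ traces of one generator in $\cF$ on i.i.d.\ inputs, with probability at least $1/2$ every generator in $\cF$ that reproduces them has E2E error at most $1/8$.
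\end{lemma}

\begin{lemma}[Boosting by filtering \cite{Sch90}]\label{lem:boost}
A learner that achieves error $1/4$ with any prescribed confidence under every input distribution can be converted into one that achieves error $\eps$, with overhead polynomial in $\eps^{-1}$ and $\log\delta^{-1}$. The conversion supplies the weak learner with i.i.d.\ examples, obtained by drawing fresh examples and keeping or discarding each according to its input, its label, earlier hypotheses and independent coins.
\end{lemma}

\begin{lemma}[Halfspaces from statistical queries \cite{BFKV98,DV08,BF15}]\label{lem:sq}
Under any distribution on $\{0,1\}^d$, halfspaces can be learned to error $\eps$, with probability at least $2/3$ and in time $\poly(d,\eps^{-1})$, by an algorithm that only asks for expectations of efficiently computable $[-1,1]$-valued functions of a labeled example, up to an additive tolerance $1/\poly(d,\eps^{-1})$.
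\end{lemma}

\section{Proof of hardness of learning from nearly pure supervision}\label{app:hard}

Throughout, $n$ is a sufficiently large security parameter and $\ell=\lceil\log n\rceil$. The cryptographic parameters are
\[
N=16n\ell,\qquad m=n^3,\qquad B=n^{11},\qquad q=q_1=2n^{14}+1,\qquad q_2=q+6B.
\]
The learning problem has dimension $d=2^{\lceil n/\sqrt\ell\rceil}$ and contamination $\eta=\eta(d)$. We also set
\[
t=\lfloor n/\ell^2\rfloor,\qquad k=\ell^5,\qquad \Lambda=\lceil n^{29}/\eta\rceil,\qquad L=\Lambda^k,\qquad\beta=n/L.
\]
We have $\log d=(1+o(1))n/\sqrt\ell$ and $\log\log d=(1+o(1))\ell$. Hence
\begin{equation}\label{eq:sizes}
\poly(d)=2^{o(n)},\qquad\log(1/\eta)\le n/\ell^{11},\qquad\log L\le2n/\ell^6.
\end{equation}

\subsection{A pseudorandom key with two moduli}

A \emph{key} is a tuple $(A_1,b_1,A_2,b_2)$ with $A_r\in\Z_{q_r}^{m\times N}$ and $b_r\in\Z_{q_r}^m$. In a \emph{uniform key}, all entries are independent and uniform. In a \emph{real key}, the matrices are uniform and $b_r=A_rs+e_r \bmod q_r$. Here $s\in\{0,1\}^N$ is uniform and shared by the two parts, and the entries of $e_1,e_2$ are independent uniform integers in $[-n^8,n^8]$.

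\begin{lemma}\label{lem:key}
Under Assumption~\ref{ass}, there is no $2^{o(n)}$-time algorithm whose acceptance probability on real keys exceeds that on uniform keys by a positive constant for all large $n$.
\end{lemma}

\begin{proof}
We combine the binary-secret argument of \cite{GKPV10} with rounding. Let $p$ be the least prime above $q_2$, so $p\le n^{15}$. For $a\in\{0,\dots,p-1\}$, put $\rho_r(a)=\lfloor(q_ra+u)/p\rfloor$, with a fresh uniform $u\in\{0,\dots,q_r-1\}$. This maps a uniform element of $\Z_p$ to a uniform element of $\Z_{q_r}$, and $|\rho_r(a)-q_ra/p|<1$. For an array with $2m$ rows, let $\rho$ apply $\rho_1$ to the first $m$ rows and $\rho_2$ to the others. Write $(A,b)$ for the stacked key and $e$ for the stacked noise. Consider the following hybrids.
\begin{itemize}
\item[$H_0$:] $A=\rho(\bar A)$ for a uniform $\bar A\in\Z_p^{2m\times N}$, and $b=As+e$. This is a real key.
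\item[$H_1$:] Replace $\bar A$ by $UC+Z$, where $U\in\Z_p^{2m\times n}$ and $C\in\Z_p^{n\times N}$ are uniform and $Z\sim\chi^{2m\times N}$.
\item[$H_2$:] Replace $b$ by $\rho(UCs+e')+e$, where $e'\sim\chi^{2m}$.
\item[$H_3$:] Replace $Cs$ by an independent uniform $c\in\Z_p^n$.
\item[$H_4$:] Replace $(UC+Z,\,Uc+e')$ by a uniform array. This is a uniform key.
\end{itemize}
With probability $1-o(1)$, all entries of $Z$ and $e'$ have magnitude at most $n^2$. The map $a\mapsto q_ra/p$ is a homomorphism from $\Z_p$ to $\mathbb R/q_r\Z$. So each entry of $As-\rho(UCs+e')$ is congruent, modulo its $q_r$, to an integer of magnitude at most $(N+1)(1+n^2)$. Adding $e$ hides these shifts up to distance $O(mNn^2/n^8)=o(1)$. Thus $H_1$ and $H_2$ are $o(1)$-close. In $H_2$, the secret appears only through $Cs$. By Lemma~\ref{lem:lhl}, $H_2$ and $H_3$ are within $\sqrt{p^n/2^N}=o(1)$.

The two other transitions can be made one column at a time, in $2N+1$ steps altogether. Each step exchanges an LWE column with matrix $U$ and a uniform column, and everything else can be sampled from $U$. Embedding an LWE challenge in a random step, with the appropriate orientation, turns a constant gap between $H_0$ and $H_4$ into advantage $\Omega(1/N)$. This contradicts Lemma~\ref{lem:lwe}.
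\end{proof}

\subsection{Three indistinguishable distributions on blocks}

A \emph{block} is an element of $X=\{-\frac{q-1}2,\dots,\frac{q-1}2\}^N$. Given $s$, its \emph{value} is the integer $v=\langle x,s\rangle$, so $|v|\le Nq/2$. Let $W_j=\{v\in\Z:|v-jq|\le B\}$, and put
\[
\Win=\bigcup_{|j|\le t}W_j,\qquad\Wout=\bigcup_{t<|j|\le N}W_j.
\]
A block is \emph{inner} if its value lies in $\Win$, and \emph{outer} if its value lies in $\Wout$. Note that $|\Wout|\le2N(2B+1)\le n^{13}$. An outer block has $|v|\ge tq$, so Hoeffding's inequality gives
\begin{equation}\label{eq:tail}
\zeta:=\Pr_{x\sim\mathrm{Unif}(X)}[x\text{ is outer}]\le2e^{-2t^2/N}\le2^{-n/(8\ell^5)}.
\end{equation}

\begin{lemma}\label{lem:blocks}
There are three $\poly(n)$-time samplers, indexed by $\bot,0,1$, that take a key and output a block. With probability $1-o(1)$ over a uniform key, all three output laws are within $2^{-2n}$ of $\mathrm{Unif}(X)$. With probability $1-o(1)$ over a real key and its secret, they are within $2^{-2n}$ of laws $P_\bot,P_0,P_1$ with the following properties, where densities are relative to $\mathrm{Unif}(X)$.
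\begin{enumerate}
\item Under $P_\bot$, a block is never inner or outer.
\item $P_1$ has a density $g_1(v)\le q$, and under $P_1$ every block is inner or outer.
\item $P_0$ has a density $g_0(v)\le2$, with $g_0=0$ on $\Win$ and $g_0\ge1$ on $\Wout$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{trial} with modulus $q_r$ draws a uniform $\omega\in\{0,1\}^m$ and computes $(x,\sigma)=(\omega^\top A_r,\omega^\top b_r)\bmod q_r$, using centered representatives for $x$. This is Regev's rerandomization \cite{Reg09}. A sampler makes up to $n^2q$ trials. It outputs $x$ from the first trial with $x\in X$ and $\sigma\in R$, and outputs $0$ if there is none. The choices are as follows.
\begin{itemize}
\item Sampler $\bot$ uses $q_1$ and $R=\{(q-1)/2\}$.
\item Sampler $1$ uses $q_1$ and $R=\{0\}$.
\item Sampler $0$ uses $q_2$, and $R$ is the set of residues modulo $q_2$ at cyclic distance more than $2B$ from every $jq$ with $|j|\le t$.
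\end{itemize}

For a real key, $\sigma\equiv\langle x,s\rangle+\omega^\top e_r$ and $|\omega^\top e_r|\le mn^8=B$. Fix $s\ne0$ and $e_1,e_2$, and let $\chi_r$ be the law of $\omega^\top e_r$. An \emph{ideal trial} has $x$ uniform in $\Z_{q_r}^N$ and $\sigma\equiv\langle x,s\rangle+e$, for an independent $e\sim\chi_r$. For a uniform key, an ideal trial has $(x,\sigma)$ uniform. In both cases, Lemma~\ref{lem:lhl} bounds the expected distance between a trial and an ideal trial by
\[
\sqrt{(2B+1)q_2^{N+1}/2^m}\le2^{-n^2}.
\]
By Markov's inequality, with probability $1-o(1)$ this distance is at most $2^{-3n}$ for both moduli.

In an ideal trial $\sigma$ is uniform, since in the real case some coordinate of $s$ is $1$. So ideal trials of samplers $\bot$ and $1$ succeed with probability exactly $1/q$. An ideal trial of sampler $0$ fails with probability at most
\[
6BN/q_2+(2t+1)(4B+1)/q_2\le1/2.
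\]
Each output is therefore within $n^2q\,2^{-3n}+e^{-n^2}\le2^{-2n}$ of the law of $x$ in an ideal trial conditioned on success. For a uniform key this law is $\mathrm{Unif}(X)$. For a real key, we take these laws as $P_\bot,P_0,P_1$. Each has density
\[
g(v)=\frac{\Pr_{e\sim\chi_r}[(v+e)\bmod q_r\in R]}{\Pr[\text{success}\mid x\in X]}.
\]
Items 1 and 2 follow from $|e|\le B$ and $(q-1)/2>2B$.

For item 3, the denominator lies in $[1/2,1]$. If $v\in W_j$, then $v+e$ is within $2B$ of $jq$, so the numerator is $0$ on $\Win$. Since $jq\equiv-6Bj\pmod{q_2}$ and $12BN<q_2/2$, the points $jq$ with $|j|\le N$ are at pairwise cyclic distance at least $6B$ modulo $q_2$. If $v\in\Wout$, then $v+e$ is thus at distance at least $4B$ from every $jq$ with $|j|\le t$, and the numerator is $1$.
\end{proof}

Until Section~\ref{app:final}, fix a real key for which Lemma~\ref{lem:blocks} holds. The \emph{positive experiment} draws independent bits $\xi_1,\dots,\xi_L\sim\mathrm{Bernoulli}(\beta)$ and then independent blocks $x_i\sim P_{\xi_i}$. It sets $\tau=\min\{i:\xi_i=1\}$, with $\min\emptyset=\infty$. Write $\mathbf x=(x_1,\dots,x_L)$ and $v_i=\langle x_i,s\rangle$. Call $\mathbf x$ \emph{good} if it has at least one inner block and at most $k$ outer blocks. Define
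\[
\pi(v)=\begin{cases}
1&v\in\Win,\\[2pt]
\dfrac{\beta g_1(v)}{\beta g_1(v)+(1-\beta)g_0(v)}&v\in\Wout,\\[8pt]
0&\text{otherwise.}
\end{cases}
\]
By Lemma~\ref{lem:blocks}, $\pi\le\bar\pi:=2\beta q$ on $\Wout$.

\begin{lemma}\label{lem:posterior}
In the positive experiment, $\mathbf x$ has an outer block with probability at most $2^{-n/(10\ell^5)}$, and it is good with probability at least $1-2\cdot2^{-n/10}$. For every $\mathbf x$ of positive probability and every $i\in[L]$,
\begin{equation}\label{eq:survival}
\Pr[\tau>i\mid\mathbf x]=S_i:=\prod_{j\le i}(1-\pi(v_j)).
\end{equation}
\end{lemma}

\begin{proof}
The pairs $(\xi_i,x_i)$ are independent, and Bayes' rule with Lemma~\ref{lem:blocks} gives $\Pr[\xi_i=1\mid x_i]=\pi(v_i)$. This proves \eqref{eq:survival}.

Each block has density at most $\beta q+2\le3$, so it is outer with probability at most $3\zeta$. By \eqref{eq:sizes} and \eqref{eq:tail}, $3L\zeta\le2^{-n/(10\ell^5)}$. This bounds the probability of an outer block. The probability of $k$ or more outer blocks is at most $(3L\zeta)^k\le2^{-n/10}$. Under $P_1$, a block is inner with probability at least $1-q\zeta\ge1/2$. So there is no inner block with probability at most $(1-\beta/2)^L\le e^{-n/2}$.
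\end{proof}

\subsection{Realizing the posterior with a dominant rule}

A \emph{trigger for step $i$} is a pair $(I,a)$, where $i\in I\subseteq[i]$, $|I|\le k$ and $a\in\Wout^I$. It \emph{matches} $\mathbf x$ if $v_j=a_j$ for all $j\in I$. A \emph{rule} assigns at most one trigger to each step $i\in[L]$. It \emph{stops} at the first $i$ such that $x_i$ is inner or the trigger of step $i$ matches. If there is no such $i$, it stops at $\infty$. The \emph{empty rule} has no triggers.

\begin{lemma}\label{lem:rules}
There is a distribution $\nu$, supported on at most $L^{2k+1}+1$ rules, with the following property. Take the empty rule with probability $1-\eta$, and a rule from $\nu$ with probability $\eta$. Then for every good $\mathbf x$ and every $i\in[L]$, the chosen rule stops later than step $i$ with probability exactly $S_i$.
\end{lemma}

\begin{proof}
For $a\in\Wout$ and an integer $\lambda\ge0$, let $\Delta_\lambda(a)=(1-\pi(a))^{-\lambda}-1\ge0$. Give a trigger $(I,a)$ for step $i$ the weight
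\[
\wt(I,a)=\pi(a_i)\sum_{\lambda\ge0}(1-\eta)^\lambda\prod_{j\in I\setminus\{i\}}\Delta_\lambda(a_j)\ \ge\ 0.
\]

\paragraph{The weights at each step sum to at most one.}
Since $\bar\pi=2nq/L$, $L\ge n^{29}/\eta$ and $|\Wout|\le n^{13}$, we have
\begin{equation}\label{eq:small}
k\bar\pi\le\eta/4\qquad\text{and}\qquad8L\bar\pi|\Wout|/\eta\le\Lambda/2.
\end{equation}
Also, $\Delta_\lambda(a)\le e^{2\bar\pi\lambda}-1\le2\bar\pi\lambda e^{2\bar\pi\lambda}$. For a trigger with $|I|=h+1\le k$, it follows that
\[
\wt(I,a)\le\bar\pi(2\bar\pi)^h\sum_{\lambda\ge0}\lambda^he^{-\eta\lambda/2}
\le\frac{\bar\pi(2\bar\pi)^h\,h!}{(1-e^{-\eta/2})^{h+1}}
\le h!\Big(\frac{8\bar\pi}\eta\Big)^{h+1}.
\]
The three inequalities use, in order, $2h\bar\pi\le\eta/2$, then $\lambda^h\le h!\binom{\lambda+h}h$ (with $0^0=1$), and then $1-e^{-\eta/2}\ge\eta/4$. A step has at most $(L^h/h!)|\Wout|^{h+1}$ triggers of this size. By \eqref{eq:small}, the total weight of its triggers is at most
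\[
\frac1L\sum_{h=0}^{k-1}\Big(\frac{8L\bar\pi|\Wout|}\eta\Big)^{h+1}\le\frac{k(\Lambda/2)^k}{\Lambda^k}\le1.
\]
We may therefore define a distribution $\nu_0$ on rules as follows. Independently at each step, choose the trigger $(I,a)$ with probability $\wt(I,a)$, and no trigger with the remaining probability.

\paragraph{The stopping law is exact.}
Fix a good $\mathbf x$, and let $i_*$ be the index of its first inner block. For $i\ge i_*$, every rule has stopped by step $i$, and $S_i=0$. Now let $i<i_*$, and let $J$ be the set of indices $j<i$ of outer blocks. With $S_0=1$, we have $S_{i-1}\ge S_i\ge1-k\bar\pi>1-\eta$.

If $x_i$ is outer, then $|J|\le k-1$, and the matching triggers for step $i$ correspond exactly to the subsets $J'\subseteq J$. Under $\nu_0$, the trigger of step $i$ thus matches with probability
\[
\pi(v_i)\sum_{\lambda\ge0}(1-\eta)^\lambda\sum_{J'\subseteq J}\prod_{j\in J'}\Delta_\lambda(v_j)
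=\pi(v_i)\sum_{\lambda\ge0}\Big(\frac{1-\eta}{S_{i-1}}\Big)^\lambda
=\frac{S_{i-1}-S_i}{S_{i-1}-(1-\eta)}.
\]
If $x_i$ is not outer, no trigger matches and $S_i=S_{i-1}$, so the last expression is again the matching probability. By independence of the steps, a rule from $\nu_0$ stops later than step $i$ with probability
\[
\prod_{j\le i}\frac{S_j-(1-\eta)}{S_{j-1}-(1-\eta)}=\frac{S_i-(1-\eta)}\eta.
\]
The empty rule stops at $i_*>i$. The mixture therefore stops later than step $i$ with probability $(1-\eta)+S_i-(1-\eta)=S_i$.

\paragraph{Reducing the support.}
The \emph{profile} of $\mathbf x$ is the set $\{(j,v_j):x_j\text{ is outer}\}$. It determines which triggers match. Good inputs have at most $(L|\Wout|+1)^k\le L^{2k}$ profiles. Associate with each rule the $0$--$1$ vector that records, for each such profile and each $i\in[L]$, whether none of its triggers for steps $1,\dots,i$ matches. The probabilities above depend on $\nu_0$ only through the mean of this vector, which has at most $L^{2k+1}$ coordinates. By Carath\'eodory's theorem, some distribution $\nu$ on at most $L^{2k+1}+1$ rules has the same mean.
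\end{proof}

\subsection{Simulating rules by autoregressive linear thresholds}

Let $T=2L+1$. For $\tau\in[L]$, let $z(\tau)\in\{0,1\}^T$ have ones exactly in positions $\tau$ and $T$. Let $z(\infty)=0^T$.

\begin{lemma}\label{lem:embed}
There is a $\poly(d)$-time computable map $\phi:X^L\to\{0,1\}^d$, independent of the key, with the following property. For every rule there is $w\in\Z^d$ with $\|w\|_1\le d$ such that $f_w^{\CoT}(\phi(\mathbf x))=z(\tau)$ for all $\mathbf x\in X^L$, where $\tau$ is the step at which the rule stops on $\mathbf x$.
\end{lemma}

\begin{proof}
Let
\[
Q(v)=-\prod_{|j|\le t}\big(4(v-jq)^2-(2B+1)^2\big).
\]
At an integer $v$, the $j$th factor is nonzero, and it is negative exactly when $v\in W_j$. The sets $W_j$ are disjoint, so $Q>0$ on $\Win$ and $Q<0$ at all other integers. Let $Q_i(\mathbf x)=Q(v_i)$ if step $i$ has no trigger, and let
\[
Q_i(\mathbf x)=Q(v_i)\sum_{j\in I}(v_j-a_j)^2
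\]
if it has the trigger $(I,a)$. The rule stops at the first $i$ with $Q_i(\mathbf x)\ge0$.

\paragraph{Linearization.}
Each $Q_i$ is an integer polynomial in the coordinates of $\mathbf x$, and the magnitudes of its coefficients sum to $n^{O(t)}$. Each of its monomials has degree at most $4t+4$ and involves at most two blocks. There are at most $L^2(2N+1)^{4t+4}$ such monomials, and on $X^L$ each has magnitude less than $2^H$, where $H=15\ell(4t+4)$. Let $\psi(\mathbf x)\in\{0,1\}^D$ consist of a first coordinate equal to $1$, followed by the $(H+1)$-bit expansion of $2^H$ plus the value of each such monomial. Then $Q_i(\mathbf x)=\langle w_i,\psi(\mathbf x)\rangle$ for some $w_i\in\Z^D$. Since $t\ell\le n/\ell$, \eqref{eq:sizes} shows that $D$ and $\|w_i\|_1$ are at most $2^{O(n/\ell)}$. In particular, $(D+1)T\le d$.

\paragraph{One shared weight vector.}
Put $w_i=(-2,0,\dots,0)$ for $L<i\le2L$, and $w_T=(-1,0,\dots,0)$. Let $K=1+\max_{i\le L}\|w_i\|_1$. Define $\phi(\mathbf x)[-(cT+1)]=\psi_c(\mathbf x)$ for $c\in[D]$, with zeros elsewhere. Define
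\[
w[-(cT+i)]=w_i[c]\quad(c\in[D],\ i\in[T]),\qquad
w[-j]=\begin{cases}-K&1\le j\le L,\\1&L<j\le2L,\end{cases}
\]
again with zeros elsewhere. These positions are distinct, and $\|w\|_1\le2^{O(n/\ell)}\le d$. At step $i$, the feature $\psi_c$ is in position $-(cT+i)$. The score at that step is therefore
\[
\langle w_i,\psi(\mathbf x)\rangle+\sum_{j<i}w[-(i-j)]\,z_j.
\]
For $i\le L$, it is nonnegative exactly when $Q_i(\mathbf x)\ge0$ and no earlier token is $1$. For $L<i\le2L$, inductively at most one earlier token is $1$, so the score is at most $-1$. For $i=T$, it equals $-1+\sum_{j\le L}z_j$. The trace is thus $z(\tau)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:final}

Suppose that $\mathcal A$ is a $\poly(d)$-time weak learner for the instances in the theorem, with constants $\eps<1/2$ and $\delta<1$. We use it to distinguish real keys from uniform keys.

\paragraph{Reduction.}
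Given a key, generate an example as follows. Draw a uniform bit $y$.
\begin{itemize}
\item If $y=0$, draw all $L$ blocks with sampler $\bot$, and set $\tau=\infty$.
\item If $y=1$, run the positive experiment, using samplers $0$ and $1$ in place of $P_0$ and $P_1$.
\end{itemize}
Train $\mathcal A$ on independent pairs $(\phi(\mathbf x),z(\tau))$ of this form, with parameters $d$, $\eta$, $T=2L+1$ and $\kappa=L^{2k+2}$. Let $\widehat h$ be its output. Generate $n$ more examples, and accept if $\widehat h(\phi(\mathbf x))\ne y$ on at most an $(\eps+1/2)/2$ fraction of them. By \eqref{eq:sizes}, the running time and the number of blocks drawn are $2^{o(n)}$.

\paragraph{Real keys.}
Fix a real key for which Lemma~\ref{lem:blocks} holds. An \emph{ideal example} is generated in the same way, except that it uses the exact laws $P_\bot,P_0,P_1$ and conditions the positive experiment on $\mathbf x$ being good. By Lemmas~\ref{lem:blocks} and~\ref{lem:posterior}, an actual example is within $L2^{-2n}+2\cdot2^{-n/10}$ of an ideal one. Replacing all examples by ideal ones therefore changes the acceptance probability by $o(1)$.

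We claim that ideal examples are distributed exactly as in Definition~\ref{def:mix}. Let $\cD$ be the law of $\phi(\mathbf x)$. Using Lemma~\ref{lem:embed}, let $f_1$ simulate the empty rule, and let the other generators simulate the rules in the support of $\nu$. Give $f_1$ weight $1-\eta$, and give the others the weights $\eta\nu$. Pad with copies of weight zero to obtain exactly $\kappa$ generators.
\begin{itemize}
\item If $y=0$, no block is inner or outer. Every rule stops at $\infty$, so every generator writes $z(\infty)$ and answers $0$.
\item If $y=1$, some block is inner. Every rule stops at a finite step, so every generator answers $1$. Goodness depends only on $\mathbf x$, so conditioning on it leaves \eqref{eq:survival} unchanged. By Lemma~\ref{lem:rules}, the law of $z(\tau)$ given $\mathbf x$ is the law of the trace of a generator drawn with the above weights.
\end{itemize}
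The two cases involve disjoint sets of inputs, and the weights do not depend on the input. This proves the claim, and shows that \eqref{eq:agree} holds with $h_*(\phi(\mathbf x))=y$.

The instance also meets the restrictions in the theorem. First,
\[
\log T\le\log\kappa=(2k+2)k\log\Lambda=O\big((\log\log d)^{10}\log(\eta^{-1}\log d)\big).
\]
Second, Lemma~\ref{lem:embed} bounds the weight vectors. Third, all generators write the same trace when no block is outer. Since $y=1$ has probability $1/2$ and goodness has probability at least $1/2$, Lemma~\ref{lem:posterior} bounds the probability of an outer block by $2^{-n/(10\ell^5)}\le d^{-1/(\log\log d)^5}$.

Hence $\widehat h$ has error at most $\eps$ with probability at least $1-\delta$. By Hoeffding's inequality for the $n$ test examples, a real key is accepted with probability at least $1-\delta-o(1)$.

\paragraph{Uniform keys.}
By Lemma~\ref{lem:blocks}, we may replace all blocks by independent uniform blocks at a total cost of $o(1)$. The test labels are then uniform bits, independent of $\widehat h$ and of the test inputs. By Hoeffding's inequality, a uniform key is accepted with probability $o(1)$.

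The gap is at least $(1-\delta)/2$ for all large $n$, which contradicts Lemma~\ref{lem:key}.\qed

\section{Proofs of the algorithmic results}\label{app:alg}

\subsection{Proof of Theorem~\ref{thm:pure}}

We first build a weak learner with failure probability $\delta'$. Let $M$ be as in Lemma~\ref{lem:gen}. Draw a batch of $M$ traces and run the consistency oracle on its prefix--next-token pairs. All $M$ traces come from $f_1$ with probability at least
\[
(1-\eta)^M\ge e^{-2\eta M}\ge(2T)^{-O(C)},
\]
and this event is independent of the inputs. So the batch yields a predictor of error at most $1/8$ with probability at least $\frac12(2T)^{-O(C)}$. Repeat this $O((2T)^{O(C)}\log(2/\delta'))$ times. By \eqref{eq:agree}, the last token of every trace is the true label. We can therefore estimate the error of every candidate within $1/16$ on fresh examples. With probability at least $1-\delta'$, the best candidate has error at most $1/4$.

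Now apply Lemma~\ref{lem:boost}, passing each kept example to the weak learner together with its trace. Whether a fresh example is kept depends on $(x,h_*(x))$ but not on its source. The kept examples thus form an $\eta$-contaminated mixture of the same generators, under a new input distribution supported within that of $\cD$. The weak learner applies to each such mixture, and the theorem follows. For linear thresholds, use $\VC(\Flin)\le d$.\qed

\subsection{Proof of Theorem~\ref{thm:rejects}}

Let $\Gamma=\mu(1)(\theta_1-\theta_0)\ge\gamma$. Since $\E[V-\theta_0\mid x,j]=(\theta_1-\theta_0)\mathbf 1\{j=1\}$, every function $g$ with values in $[-1,1]$ satisfies
\begin{equation}\label{eq:cancel}
\E[(V-\theta_0)\,g(x,z)]=\Gamma\cdot\E_{x\sim\cD}\big[g(x,f_1^{\CoT}(x))\big],
\end{equation}
where $z$ is the observed trace. In particular, $\E[V-\theta_0]=\Gamma$.

Let $u_i(x,z)$ be the last $d$ bits of $(x,z_1,\dots,z_{i-1})$. Consider the law of $(u_i(x,z),z_i)$ when $x\sim\cD$, $z=f_1^{\CoT}(x)$ and $i$ is uniform in $[T]$. It is labeled by a halfspace. We run the algorithm of Lemma~\ref{lem:sq} on this law with target error $\eps/(4T)$. Let $\tau_0\le1$ be its tolerance, and put $\alpha=\gamma\tau_0/8$.

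The correct answer to a query $\varphi$ is the expectation on the right of \eqref{eq:cancel}, for $g(x,z)=\frac1T\sum_{i}\varphi(u_i(x,z),z_i)$. Suppose we have a guess $\theta\in[0,1]$ with $|\theta-\theta_0|\le\alpha$. Estimate $\E[(V-\theta)g]$ and $\E[V-\theta]$ within $\alpha$ on fresh examples, and answer with their ratio. The numerator and the denominator are each within $2\alpha$ of their exact values at $\theta_0$. The exact ratio lies in $[-1,1]$, so the answer has error at most
\[
\frac{4\alpha}{\gamma-2\alpha}\le\tau_0.
\]
With polynomially many examples, all these estimates hold simultaneously with probability at least $5/6$. So with probability at least $1/2$, we obtain a next-token predictor of error at most $\eps/(4T)$.

Run this predictor autoregressively for $T$ steps. Its trace can differ from $f_1^{\CoT}(x)$ only if it errs on one of the $T$ prefixes of that trace. By a union bound, its E2E error is at most $\eps/4$.

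Since $\theta_0$ is unknown, try every multiple $\theta$ of $\alpha$ in $[0,1]$, each $O(\log(2/\delta))$ times, and abandon any run with a nonpositive denominator. With probability at least $1-\delta/2$, some candidate has error at most $\eps/4$. Using the final tokens of fresh traces, estimate the errors of all candidates within $\eps/4$, with failure probability at most $\delta/2$. The best candidate then has error at most $\eps$. The total time is $\poly(d,T,\gamma^{-1},\eps^{-1},\log\delta^{-1})$.\qed

\end{document}
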